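\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Tight Lower Bounds for Monotone Search in the Maximum Likelihood Robust Chinese Remainder Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimation (MLE) based robust Chinese remainder theorem for Gaussian integers estimates a complex number from $L$ noisy remainders with $2L$ searches. In this paper, we ask whether this number can be lowered, and whether it stays linear for other rings, for vectors, or for correlated noise. We answer both questions for monotone search algorithms. Such an algorithm first tests a bounded number of remainders at a time, for example to sort them. It then computes the exact optimal value of the MLE objective by binary minima, called comparisons, and by smooth operations that are nondecreasing in earlier results. For Gaussian integers and circular noise, exactly $2L-2$ comparisons are needed after sorting. For an arbitrary fixed lattice, the optimal number in the worst case over remainders and variances is $\Theta(L^\rho)$, where $\rho$ is the largest rank of an orthogonally indecomposable summand of the whitened lattice and a test may read $\rho+1$ remainders. Thus Eisenstein integers, or any nonzero correlation between real and imaginary noises of equal variance, raise the count to $\Theta(L^2)$. No complexity hypothesis is used.
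\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} robust Chinese remainder theorem (CRT) recovers a number from inexact remainders by using moduli with a common factor. Modulo this factor, all $L$ remainders are noisy copies of one common remainder, and the main task is to estimate it. In \cite{Wang_2015}, the maximum likelihood estimation (MLE) of a real common remainder is reduced to $L$ candidates. In \cite{Li_2025}, Li, Sun, Liao, and Xia treat Gaussian integer moduli with circular complex Gaussian noise. They obtain $L^2$ candidates and show that $2L$ searches suffice, because the real and imaginary parts can be optimized separately. The robust CRT has also been extended to vectors with bounded errors \cite{Xiao_2020}, where non-diagonal moduli are of particular interest \cite{Guo_2026}.

For equal variances, estimating the common remainder modulo a lattice $\Lambda$ is a closest vector problem in $A_{L-1}^*\otimes\Lambda$. In \cite{McKilliam_2012}, this connection gives a linear-time estimator for $\Lambda=\Z$. In \cite{Ducas_2018}, the case $\Lambda=A_\rho^*$ is solved with $\mathcal O(\rho L^{\rho+1})$ operations. The estimate is also a Fr\'echet mean on a flat torus. In \cite{Mixon_2026}, Fr\'echet means in $\R^d/\pm$ are shown to be NP-hard when $d$ is part of the input. However, we know of no lower bound on the search for a fixed lattice, which is the situation of a given sampler.

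In this paper, we determine the search complexity for every lattice, in a model that contains the searches of \cite{Wang_2015, Li_2025} and every dynamic program built from minima and sums. Counting candidates does not settle the question, since \cite{Li_2025} already handles $L^2$ candidates with $2L$ searches. We instead construct inputs at which the optimal candidates form a polytope with many pairwise adjacent vertices.

Several of our tools have earlier sources. Sets without parallelograms give lower bounds for monotone and tropical circuits \cite{Schnorr_1976, Gashkov_2012, Jukna_2016}. Cliques in the graph of a polytope bound the cost of direct-type algorithms \cite{Bondarenko_1983} and the depth of constructions by convex hulls and Minkowski sums \cite{Valerdi_2024}. Tropical circuits with scalar multiplications are studied in \cite{Hertrich_2026}. Our Proposition \ref{P_circuit} adapts such arguments to smooth gates. We also rely on a theorem of Magazinov \cite{Magazinov} on the facets of Voronoi cells.

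We make three contributions. First, we prove that the search in \cite{Li_2025}, which takes $2L-2$ comparisons after sorting, cannot be shortened by even one comparison in this model, whatever the variances. Second, we prove matching bounds of order $L^\rho$ for every lattice, where $\rho$ is the largest rank of an indecomposable summand. The lower bound holds with equal variances for rational lattices, and with arbitrarily close variances in general. Hence a linear count is possible exactly when the whitened lattice has an orthogonal basis. Third, we give an explicit hard input for Eisenstein integers. These are worst-case bounds for exact monotone search. They are not bounds on the running time of arbitrary algorithms (see Remark 1).

Section \ref{S_model} describes the problem and the model. Section \ref{S_poly} develops the lower bound method and applies it to Gaussian integers. Section \ref{S_general} treats arbitrary lattices, and Section \ref{S_complex} returns to complex numbers.

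\textit{Notations}: The Euclidean inner product and norm are $\ip{\cdot}{\cdot}$ and $|\cdot|$. We identify $\mathbb C$ with $\R^2$ and write $\omega=e^{2\pi\mathrm i/3}$. For a real number $s$, $\{s\}=s-\lfloor s\rfloor$. The interior and the convex hull are denoted by $\intr$ and $\conv$. Constants in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ may depend on the lattice, but not on $L$.

\section{MLE CRT over a Lattice and Problem Description}\label{S_model}
In this section, we recall some facts on lattices, state the estimation problem, and define the algorithms to which our bounds apply.

\subsection{Basic Concepts for Lattices}
Let $\Lambda$ be a lattice spanning $\R^d$. Let $D(x)=\dist^2(x,\Lambda)$, and let $P=\{x: D(x)=|x|^2\}$ be the Voronoi cell. A nonzero $v\in\Lambda$ is \emph{relevant} if $0$ and $v$ are the only lattice points within distance $|v|/2$ of $v/2$. The facets of $P$ are the sets $P_v=P\cap(P+v)$ with $v$ relevant, and $P_v$ is symmetric about $v/2$ \cite{Conway_1992}. Relevant vectors are primitive and span $\R^d$.

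A lattice is \emph{indecomposable} if it is not the orthogonal sum of two nonzero lattices. Every lattice is an orthogonal sum of indecomposable ones in a unique way, and a relevant vector of a summand is relevant for the sum. We denote the largest rank of these summands by $\rho=\rho(\Lambda)$. Thus $\rho=1$ if and only if $\Lambda$ has an orthogonal basis. We call $\Lambda$ \emph{rational} if its Gram matrix is proportional to a rational matrix. The following property is proven in Appendix A.

\begin{property}\label{Pr_frame}
Let $\mathcal V$ contain one vector from each pair $\pm v$ of relevant vectors. There are $c_v>0$ such that $\sum_{v\in\mathcal V}c_v\ip{v}{x}^2=|x|^2$ for all $x$. If the Gram matrix has rational entries, the $c_v$ can be chosen rational.
\end{property}

The next statement is the lattice form of Theorem 1.9 in \cite{Magazinov}. For completeness, Appendix B gives a short direct proof.

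\begin{proposition}[Magazinov]\label{P_cross}
The relevant vectors of an indecomposable lattice are not contained in the union of two proper subspaces of its span.
\end{proposition}

\subsection{MLE CRT}
The moduli are full-rank sublattices $\Lambda_1,\ldots,\Lambda_L$ of $\Lambda$ for which the natural map $\Lambda\to\prod_i\Lambda/\Lambda_i$ is onto. In \cite{Li_2025}, $\Lambda=M\Z[\mathrm i]$ and $\Lambda_i=M\mathsf\Gamma_i\Z[\mathrm i]$ with pairwise coprime $\mathsf\Gamma_i$. For any $\Lambda$, one may take $\Lambda_i=\Gamma_i\Lambda$ with pairwise coprime integers $\Gamma_i$.

Channel $i$ observes a remainder $y_i$, which is the unknown vector plus Gaussian noise, modulo $\Lambda_i$. The noises are independent, with covariances $\sigma_i^2\Sigma$. We apply $\Sigma^{-1/2}$ to all vectors and lattices, so that $\Lambda$ always denotes the \emph{whitened} lattice. The weights are $w_i=\sigma_i^{-2}$, up to an irrelevant common factor. As in \cite{Wang_2015, Li_2025}, each wrapped density is replaced by its largest term, so the MLE minimizes $\sum_iw_i\dist^2(z-y_i,\Lambda_i)$ over $z$. For $y=(y_1,\ldots,y_L)\in(\R^d)^L$, define
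\begin{equation}\label{E_def}
F_y(x)=\sum_{i=1}^Lw_iD(x-y_i),\qquad E(y)=\min_{x\in\R^d}F_y(x).
\end{equation}

As in Theorem 2 of \cite{Li_2025}, $E(y)$ is the optimal value of the MLE objective. It is a lower bound because $\Lambda_i\subseteq\Lambda$. Conversely, let $x$ minimize $F_y$, let $k_i\in\Lambda$ be nearest to $x-y_i$, and choose $\lambda\in\Lambda$ with $\lambda\equiv k_i \bmod\Lambda_i$ for all $i$. Then $z=x-\lambda$ attains $E(y)$. The minimizers of $F_y$ are therefore the optimal common remainders.

\subsection{Problem Description}
A search computes $E(y)$ and reads off the estimate from the winning candidates. We formalize it in two steps.

\begin{definition}
A \emph{search circuit} on an open subset of $(\R^d)^L$ is a finite sequence of real functions $g_1,g_2,\ldots$, the last of which is its output. Each $g_j$ is either
\begin{enumerate}
\item a \emph{comparison} $g_j=\min(g_a,g_b)$ with $a,b<j$; or
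\item an \emph{arithmetic step} $g_j(y)=\varphi_j(y,g_1(y),\ldots,g_{j-1}(y))$, where $\varphi_j$ is differentiable and is nondecreasing in each argument other than $y$.
\end{enumerate}
\end{definition}

In particular, any differentiable function of all the remainders is available in one arithmetic step, and results can be reused freely.

\begin{definition}
A \emph{$\kappa$-local test} is a function of at most $\kappa$ of the $y_i$ that is locally constant on a dense open set. A \emph{$\kappa$-local monotone search algorithm} consists of finitely many such tests and, for each joint outcome, a search circuit that outputs $E$ on the interior of the set of inputs with that outcome. Its \emph{cost} is the largest number of comparisons in its circuits.
\end{definition}

The tests and circuits may depend on $\Lambda$, the moduli, and the weights in any way. Reduction of a remainder modulo a lattice uses a $1$-local test, sorting uses $2$-local tests, and the sign of a polynomial in $\kappa$ remainders is a $\kappa$-local test. Tests and arithmetic steps are not charged. Our problem is to find the least possible cost.

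\textbf{Remark 1}: The model requires the exact value $E(y)$. It does not allow subtracting the result of a comparison, or branching on a quantity that depends on all the remainders. Such restrictions can matter: algebraic methods give a truly subquadratic algorithm for $(\min,+)$-convolution of polynomially bounded integers \cite{Alman_2026, Chan_2026}. We make no claim about such methods, about approximation, or about average cost.

\section{Residual Polytope and Optimality of the $2L$ Searches}\label{S_poly}
In this section, we attach a polytope to each input and bound the number of comparisons by its geometry. We then apply the bound to the setting of \cite{Li_2025}.

\subsection{Residual Polytope}
Equip $(\R^d)^L$ with $\ip{u}{u'}_w=\sum_iw_i\ip{u_i}{u'_i}$ and the associated norm $\|\cdot\|_w$. Let $J$ be the orthogonal projection that subtracts from each $u_i$ the weighted mean of $u_1,\ldots,u_L$. A \emph{candidate} is a vector $k\in\Lambda^L$, and its cost is the quadratic polynomial
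$$Q_k(y)=\min_x\sum_iw_i|x-y_i-k_i|^2=\|J(y+k)\|_w^2 .$$
Then $E=\min_kQ_k$. The set $J\Lambda^L$ is discrete, because $\ker J$ is spanned by vectors of $\Lambda^L$. Let $\mathcal X(y)$ be the finite set of shortest vectors in the coset $-Jy+J\Lambda^L$. They all have squared norm $E(y)$, so they are the vertices of the \emph{residual polytope} $\Pi(y)=\conv\mathcal X(y)$. By discreteness, for all sufficiently small $u$,
\begin{equation}\label{E_local}
E(y+u)=\min_{e\in\mathcal X(y)}\|e-Ju\|_w^2,
\end{equation}
and $\mathcal X(y+u)$ consists of the vectors $e-Ju$ that attain this minimum. Appendix A proves two further properties.

\begin{property}\label{Pr_res}
If $x$ minimizes $F_y$, then each $x-y_i$ has a unique nearest point $k_i\in\Lambda$. The residuals $e_i(x)=x-y_i-k_i$ satisfy $\sum_iw_ie_i(x)=0$, and $x\mapsto e(x)$ is a bijection from the minimizers modulo $\Lambda$ onto $\mathcal X(y)$.
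\end{property}

\begin{property}\label{Pr_edge}
Let $e,e'\in\mathcal X(y)$ be distinct. Suppose that $e+e'=f+f'$ with $f,f'\in\mathcal X(y)$ implies $f\in\{e,e'\}$. Then $[e,e']$ is an edge of $\Pi(y)$.
\end{property}

\subsection{Lower Bounds from the Polytope}
\begin{proposition}\label{P_circuit}
Suppose that a search circuit with $t$ comparisons outputs $E$ in a neighborhood of $y$. Then $t\ge\dim\Pi(y)$. Moreover, if any two points of a set $\mathcal S\subseteq\mathcal X(y)$ span an edge of $\Pi(y)$, then $t\ge|\mathcal S|-1$.
\end{proposition}

\begin{IEEEproof}
Let $\dot g_j(u)$ be the right derivative of $g_j(y-su/2)$ at $s=0$. For an arithmetic step, the chain rule shows that $\dot g_j$ is a linear function plus a nonnegative combination of earlier $\dot g_a$. For a comparison, $\dot g_j=\min(\dot g_a,\dot g_b)$ if $g_a(y)=g_b(y)$, and otherwise $\dot g_j$ is one of $\dot g_a,\dot g_b$. By induction, $\dot g_j(u)=\min_{p\in K_j}\ip{p}{u}_w$ for polytopes $K_j$, each obtained by a \emph{sum step} or a \emph{hull step}:
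$$K_j=p_j+\sum_{a<j}c_{ja}K_a\quad(c_{ja}\ge0),\qquad\text{or}\qquad K_j=\conv(K_a\cup K_b).$$
There are at most $t$ hull steps. By \eqref{E_local}, $\dot E(u)=\min_{e\in\mathcal X(y)}\ip{e}{u}_w$, so the last polytope is $\Pi=\Pi(y)$.

Consider the linear span of $\bigcup_{a\le j}(K_a-K_a)$. A sum step leaves it unchanged, and a hull step raises its dimension by at most one. Hence $t\ge\dim\Pi$.

For the second bound, we prove by induction on $t$ that if a construction with $t$ hull steps has output $K\subseteq\Pi$, then $|K\cap\mathcal S|\le t+1$. For $t=0$, $K$ is a point. For $t>0$, the first hull step joins two points $a_1$ and $a_2$. Let $K_j^{(l)}\subseteq K_j$ be the polytopes obtained when the result of this step is replaced by $a_l$, and let $K^{(l)}$ be the new output, for $l=1,2$.

Fix $u$, and let $a_*$ be one of $a_1,a_2$ that minimizes $\ip{\cdot}{u}_w$. For every $j$, there are a vector $r$ and a scalar $c\ge0$ such that
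\begin{equation}\label{E_parse}
r+ca_1\in K_j^{(1)},\qquad r+ca_2\in K_j^{(2)},\qquad r+ca_*\ \text{minimizes}\ \ip{\cdot}{u}_w\ \text{on}\ K_j .
\end{equation}
Indeed, take $(r,c)=(0,1)$ at the first hull step. At a sum step, combine the pairs of the inputs with the coefficients $c_{ja}$ and add $p_j$ to $r$. At a later hull step, copy the pair of an input with the smaller minimum.

Apply \eqref{E_parse} to the output, with $u$ chosen so that a given $p\in K\cap\mathcal S$ is the unique minimizer on $\Pi$. We obtain $p=r+ca_*\in K^{(1)}\cup K^{(2)}$. If $K\cap\mathcal S\subseteq K^{(2)}$, the induction hypothesis finishes the proof. Otherwise, fix $p\in(K\cap\mathcal S)\setminus K^{(2)}$. Then $p\in K^{(1)}$, $b=a_2-a_1\ne0$, and $p+cb\in\Pi$ for some $c>0$. In the same way, any $p'\in(K\cap\mathcal S)\setminus K^{(1)}$ satisfies $p'-c'b\in\Pi$ for some $c'>0$. Now
$$c'(p+cb)+c(p'-c'b)=c'p+cp'.$$
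Since $[p,p']$ is a face of $\Pi$, it contains $p+cb$. Thus $p'$ is a second vertex of $\Pi$ on the line $p+\R b$, and there is at most one such vertex. Therefore $|K\cap\mathcal S|\le|K^{(1)}\cap\mathcal S|+1\le t+1$.
\end{IEEEproof}

An algorithm may use several circuits near $y$ if a test changes its outcome there. The next result removes this difficulty.

\begin{proposition}\label{P_clone}
Suppose that the channels are partitioned into groups of size at least $\kappa$, and that $y_i$ is constant on each group. Then both bounds of Proposition \ref{P_circuit} hold for the cost of every $\kappa$-local monotone search algorithm.
\end{proposition}

\begin{IEEEproof}
Let $\mathcal U$ be the space of all $u$ whose weighted mean is the same on every group. By Property \ref{Pr_res}, each $e\in\mathcal X(y)$ is constant on groups and has weighted sum zero. Hence $\ip{e}{Ju}_w=\ip{e}{u}_w=0$ for $u\in\mathcal U$. All terms in \eqref{E_local} are then equal, so $\Pi(y+u)=\Pi(y)-Ju$ for small $u\in\mathcal U$.

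Any values on at most $\kappa$ channels extend to an element of $\mathcal U$. If these channels form a whole group, give their weighted mean to all other channels. If not, each group has an unused channel, with which its mean can be made zero. The projection of $\mathcal U$ to the channels read by a test is therefore onto, and hence open. It follows that the test is locally constant at $y+u$ for a dense open set of $u\in\mathcal U$. As there are finitely many tests, some small $u\in\mathcal U$ has this property for all of them. A single circuit then outputs $E$ near $y+u$, and Proposition \ref{P_circuit} applies.
\end{IEEEproof}

\subsection{Exact Bound for Gaussian Integers}
\begin{theorem}\label{T_gauss}
Let $\Lambda$ have an orthogonal basis. Let the tests consist of reducing the remainders modulo $\Lambda$ in this basis and sorting each reduced coordinate. For any positive weights, the least cost of a monotone search algorithm is $d(L-1)$. In particular, it is $2L-2$ for $M\Z[\mathrm i]$ with circular noise.
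\end{theorem}

\begin{IEEEproof}
The function $E$ is a sum over the $d$ coordinates, and $\Pi(y)$ is the product of the corresponding polytopes. It suffices to show for $\Lambda=\Z$ that $L-1$ comparisons are enough, and that $\dim\Pi(y)\ge L-1$ for some $y$ with $0<y_1<\cdots<y_L<1$, where the tests are locally constant.

Let the reduced remainders be sorted. For any $x$, their representatives in $[x-\frac12,x+\frac12)$ are, up to a common integer shift, the entries of $y+k^{(l)}$ for some $0\le l<L$. Here $k^{(l)}$ consists of $l$ ones followed by zeros. Thus $E=\min_lQ_{k^{(l)}}$, which takes $L-1$ comparisons. These are the candidates of \cite{Wang_2015, Li_2025}.

Normalize $\sum_iw_i=1$, and take $y_i=w_1+\cdots+w_{i-1}+w_i/2$. For each $l$, the entries of $y+k^{(l)}$ are the midpoints of intervals of lengths $w_i$ that tile an interval of length one. Hence $Q_{k^{(l)}}(y)=(1-\sum_iw_i^3)/12$ for every $l$, and all $L$ candidates are optimal. Since $Jk^{(1)},\ldots,Jk^{(L-1)}$ are linearly independent, $\dim\Pi(y)\ge L-1$.
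\end{IEEEproof}

\section{Search Complexity of an Arbitrary Lattice}\label{S_general}
In this section, we show that splitting into orthogonal summands is the only way to lower the exponent in our model. We begin with the direct algorithm, and then construct inputs on which its order of growth cannot be improved.

\subsection{Upper Bound}
\begin{theorem}\label{T_upper}
For every lattice $\Lambda$ and all positive weights, there is a $(\rho+1)$-local monotone search algorithm of cost $\mathcal O(L^\rho)$.
\end{theorem}

\begin{IEEEproof}
Since $E$ is additive over orthogonal summands, it suffices to give a $(d+1)$-local algorithm of cost $\mathcal O(L^d)$ in dimension $d$. Reduce each $y_i$ into a fundamental parallelepiped $\mathcal F$. The convex set
$$C_i(k_i)=\intr\mathcal F\cap\intr(y_i+k_i+P)$$
is empty unless $k_i$ lies in a fixed finite subset of $\Lambda$. Call $k$ feasible if $\bigcap_iC_i(k_i)\ne\emptyset$. By Helly's theorem, feasibility is determined by the intersections of at most $d+1$ of these sets. Whether such an intersection is empty is a semialgebraic condition on at most $d+1$ reduced remainders, so it is a $(d+1)$-local test.

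The regions $\bigcap_iC_i(k_i)$ of feasible candidates are disjoint, and each contains a cell of one arrangement of $\mathcal O(L)$ hyperplanes. Hence there are $\mathcal O(L^d)$ of them. Their closures cover $\mathcal F$, so one closure contains a minimizer of $F_y$. Thus $E$ is the minimum of $Q_k$ over the feasible $k$.
\end{IEEEproof}

\subsection{Lower Bound}
\begin{theorem}\label{T_lower}
For every lattice $\Lambda$ and every $\epsilon>0$, there is $c>0$ with the following property. For all $L,\kappa\ge1$, there are weights in $[1,1+\epsilon]$ for which every $\kappa$-local monotone search algorithm has cost at least
$$c\,(L/\kappa)^{\rho}-1 .$$
If $\Lambda$ is rational, all weights can be taken equal to $1$.
\end{theorem}

\begin{IEEEproof}
Let $\Lambda_0$ be an indecomposable summand of rank $\rho$, with span $H$. Apply Property \ref{Pr_frame} to $\Lambda_0$ to obtain $\mathcal V$ and $c_v$, and put $C=\sum_vc_v$. We place most remainders at the origin, and the others in short progressions across the facets $P_v$.

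\textit{1) The input.} For a large constant $N$, the integers $n_v=\lfloor Nc_v\rfloor$ are positive and $\beta_v=Nc_v/n_v\in[1,1+\epsilon]$. If $\Lambda$ is rational, we rescale it, choose rational $c_v$, and let $N$ be a common denominator, so that $\beta_v=1$.

Each $v\in\mathcal V$ is relevant for $\Lambda$. Hence there is $r>0$ such that every $z\in\R^d$ with $|z|\le2r$ lies in $\intr P$ and satisfies, for all $v\in\mathcal V$,
\begin{equation}\label{E_kink}
D(z-v/2)=\min\bigl(|z-v/2|^2,|z+v/2|^2\bigr)=|z|^2+|v|^2/4-|\ip{v}{z}| .
\end{equation}
Fix $0<\eta\le\frac12$ so small that
\begin{equation}\label{E_eta}
4\eta NC\le1,\qquad 4\eta NC\max_xD(x)<r^2,\qquad \eta N\le r\min_{v\in\mathcal V}|v|,\qquad (\eta N)^2C\le r^2 .
\end{equation}
Let $m=\lfloor\eta L/\kappa\rfloor$. If $m=0$, the claim holds for any $c\le\eta^\rho$, so assume $m\ge1$.

For each $v\in\mathcal V$, form $2mn_v$ groups of $\kappa$ channels of weight $\beta_v$. Their total weight is $2m\kappa NC\le2\eta NCL\le L/2$. At least $L/2\ge\kappa$ channels remain. They form one more group, with weight $1$ and remainder $0$ in each channel. Let $W\ge L$ be the total weight of all channels, and put $\delta=\kappa N/W$, so that $m\delta\le\eta N$. The groups belonging to $v$ receive the remainders
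$$\frac v2+t_{v,j}\frac{v}{|v|^2},\qquad t_{v,j}=\Bigl(j+\frac12\Bigr)\frac{\delta}{n_v},\qquad -mn_v\le j<mn_v .$$

\textit{2) The minimizers.} By periodicity, it suffices to consider $x\in P$. If $|x|>r$, the channels at the origin give $F_y(x)>Lr^2/2$, whereas $F_y(0)\le2\eta NCL\max D<Lr^2/2$. So every minimizer in $P$ has $|x|\le r$. For $|x|\le r$, we can apply \eqref{E_kink} with $z=x-t_{v,j}v/|v|^2$, because $|t_{v,j}|/|v|\le r$ by \eqref{E_eta}. Let $x_\perp$ be the component of $x$ orthogonal to $H$. Using $\sum_jt_{v,j}=0$ and Property \ref{Pr_frame}, we get
$$F_y(x)=\text{const}+W|x_\perp|^2+\sum_{v\in\mathcal V}\Bigl(Wc_v\ip{v}{x}^2-\kappa\beta_v\sum_j|\ip{v}{x}-t_{v,j}|\Bigr).$$
The functions $\sum_j|s-t_{v,j}|$ and $\max_{l\in\Z,\,|l|\le mn_v}(2ls-l^2\delta/n_v)$ of $s$ have the same slopes and breakpoints, so they differ by a constant. Also, $\kappa\beta_v=Wc_v\delta/n_v$. Completing the square yields
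\begin{equation}\label{E_flat}
F_y(x)=\text{const}+W|x_\perp|^2+W\sum_{v\in\mathcal V}c_v\min_{l\in\Z,\,|l|\le mn_v}\Bigl(\ip{v}{x}-\frac{l\delta}{n_v}\Bigr)^2 .
\end{equation}
The nonconstant terms vanish together exactly on
$$\mathcal M=\Bigl\{x\in H:\ \ip{v}{x}\in\frac{\delta}{n_v}\Z\ \text{and}\ |\ip{v}{x}|\le m\delta\ \text{for all}\ v\in\mathcal V\Bigr\}.$$
This set contains $0$, and its points satisfy $|x|^2\le C(m\delta)^2\le r^2$. Hence $\mathcal M$ contains exactly one representative of each minimizer modulo $\Lambda$. It also contains $\delta\xi$ for every $\xi$ in the dual lattice of $\Lambda_0$ with $|\xi|\le m/\max_v|v|$. Thus $|\mathcal M|\ge c_0m^\rho$, where $c_0>0$ depends only on $\Lambda$.

\textit{3) Any two vertices are adjacent.} For $x\in\mathcal M$, the residual is $x$ in the channels at the origin. In group $(v,j)$, it is
$$x-t_{v,j}\frac{v}{|v|^2}-\sgn\bigl(\ip{v}{x}-t_{v,j}\bigr)\frac v2 .$$
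Suppose that $e(x_0)+e(x_3)=e(x_1)+e(x_2)$ for four points of $\mathcal M$. The channels at the origin give $x_0+x_3=x_1+x_2$. Group $(v,j)$ then shows that the pairs $(\ip{v}{x_0},\ip{v}{x_3})$ and $(\ip{v}{x_1},\ip{v}{x_2})$ have equally many entries above $t_{v,j}$. These thresholds separate all possible values of $\ip{v}{x}$ on $\mathcal M$, so the two pairs agree up to order. Therefore,
$$\ip{v}{x_1-x_0}\,\ip{v}{x_1-x_3}=0\qquad\text{for all }v\in\mathcal V .$$
Both differences lie in $H$, so Proposition \ref{P_cross} forces $x_1=x_0$ or $x_1=x_3$. By Property \ref{Pr_edge}, any two vertices of $\Pi(y)$ span an edge. Proposition \ref{P_clone} now gives a cost of at least $c_0m^\rho-1$, and $m\ge\eta L/(2\kappa)$.
\end{IEEEproof}

Combining Theorems \ref{T_upper} and \ref{T_lower}, we obtain the classification.

\begin{corollary}\label{C_theta}
Fix $\Lambda$ and $\kappa\ge\rho+1$. In the worst case over the weights, the least cost of a $\kappa$-local monotone search algorithm is $\Theta(L^\rho)$. For rational $\Lambda$, the same holds with equal weights. In both cases, the cost is $\mathcal O(L)$ if and only if $\Lambda$ has an orthogonal basis.
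\end{corollary}

\textbf{Remark 2}: The hard inputs contain exact ties, but ignoring inputs of probability zero does not help. A circuit with too few comparisons differs from $E$ at points arbitrarily close to the input found in Proposition \ref{P_clone}. By continuity, it differs from $E$ on an open set, which has positive probability under wrapped Gaussian noise. This probability may be very small at high signal-to-noise ratio.

\section{Applications to Complex Numbers}\label{S_complex}
In this section, we vary the ring and the noise in \cite{Li_2025}, and then give an explicit constant for Eisenstein integers.

\subsection{Other Rings and Correlated Noise}
\begin{corollary}\label{C_complex}
Fix $\kappa\ge3$. In the worst case over the weights, the least cost of a $\kappa$-local monotone search algorithm is $\Theta(L^2)$ in each of the following cases.
\begin{enumerate}
\item The ring is $\Z[(1+\sqrt{-q})/2]$ for a positive integer $q\equiv3\bmod4$, and the noise is circular.
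\item The ring is $\Z[\mathrm i]$, and in each channel the real and imaginary noises have equal variances and a fixed correlation coefficient $\gamma$ with $0<|\gamma|<1$.
\end{enumerate}
Equal weights suffice in the first case, and in the second case if $\gamma$ is rational.
\end{corollary}

\begin{IEEEproof}
In both cases, $\Lambda$ has a basis $a,b$ with $|a|=|b|$ and $\ip{a}{b}\ne0$. In the first case, it is $M(1\pm\sqrt{-q})/2$. In the second, it is the whitened image of $M,M\mathrm i$, with $\ip{a}{b}=-\gamma|a|^2$. After changing the sign of $b$ if necessary, the triangle $0,a,b$ is acute. Hence $P$ is a hexagon and $\rho=2$, so Corollary \ref{C_theta} applies.
\end{IEEEproof}

For the rings $\Z[\sqrt{-q}]$ with circular noise, Theorem \ref{T_gauss} gives $2L-2$ instead.

\subsection{An Explicit Input for Eisenstein Integers}
\begin{theorem}\label{T_eis}
Let $\Lambda=M\Z[\omega]$, let the weights be equal, and let $L=3\kappa n$ with $n$ odd. Then every $\kappa$-local monotone search algorithm has cost at least $L^2/(3\kappa^2)-1$.
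\end{theorem}

\begin{IEEEproof}
Take $M=1$, unit weights, and $h=\mathrm i/\sqrt3$. Consider the $3n$ remainders
$$y_{j,m}=j/n+mh,\qquad 0\le j<n,\quad 0\le m<3 .$$
We show that $\Pi(y)$ has $3n^2$ pairwise adjacent vertices. Repeating each channel $\kappa$ times gives a linearly isomorphic polytope, so Proposition \ref{P_clone} then proves the theorem.

\textit{1) The minimizers.} Let $s_t(z)=2\ip{\omega^t}{z}$ for $t=0,1,2$. Then $\sum_ts_t(z)=0$, $\sum_ts_t(z)^2=6|z|^2$, and $P$ is given by $|s_t|\le1$ for all $t$. The lines $s_t\in\Z$ tile the plane by equilateral triangles of side $1/\sqrt3$, with vertex set $\Lambda+\Z h$. Each triangle has one vertex in each of the three cosets $\Lambda+mh$. The six triangles around a vertex form a translate of $P$. Hence, for $z$ inside a triangle $T$, the nearest point of each coset is a vertex of $T$.

Let $o$ be the centroid of $T$, and let $\theta(z)=\frac13\sum_t\{s_t(z)\}$, which is $\frac13$ or $\frac23$. Then
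\begin{equation}\label{E_cent}
s_t(z-o)=\{s_t(z)\}-\theta(z).
\end{equation}
Since $(\theta-\frac12)^2=\frac1{36}$ in both cases, we obtain
$$G(z):=\sum_{m=0}^2D(z-mh)=3|z-o|^2+\frac13=\frac12\sum_{t=0}^2B(s_t(z))+\text{const},$$
where $B(s)=(\{s\}-\frac12)^2-\frac1{12}$ is the second periodic Bernoulli function. It satisfies $\sum_{j=0}^{n-1}B(s+j/n)=B(ns)/n$. The numbers $s_t(1)$ are $2,-1,-1$, all coprime to $n$. Therefore $F_y(x)=G(nx)/n+\text{const}$, and $x$ is a minimizer exactly when $nx$ is a centroid. This means that the three numbers $\{ns_t(x)\}$ are all $\frac13$ or all $\frac23$. The minimizers of the first type form a coset of $\frac1n(\Lambda+\Z h)$, so there are $3n^2$ of them modulo $\Lambda$.

\textit{2) Minimizers of the first type are adjacent.} Let $x_0,x_3$ be of the first type, and suppose that
\begin{equation}\label{E_par}
e(x_0)+e(x_3)=e(x_1)+e(x_2)
\end{equation}
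for minimizers $x_1,x_2$. Then $x_0+x_3\equiv x_1+x_2\bmod\Lambda$, and we choose $x_3$ in its class so that equality holds. Applying $ns_t$ modulo $1$ shows that $x_1$ and $x_2$ are of the first type as well.

For a function $f$, write $\Delta_jf=f(x_0-\frac jn)+f(x_3-\frac jn)-f(x_1-\frac jn)-f(x_2-\frac jn)$. For $z=x-j/n$, we have $\sum_me_{j,m}(x)=3(z-o)$. Hence \eqref{E_cent} and \eqref{E_par} give $\Delta_j\{s_t\}=\Delta_j\theta$. The left side is an integer and the right side has absolute value at most $\frac23$, so $\Delta_j\{s_t\}=0$ for all $j$ and $t$.

Fix $t$, and let $\alpha=s_t(x_1-x_0)$ and $\beta=s_t(x_2-x_0)$, which lie in $\frac1n\Z$. Choose $j$ with $\{s_t(x_1-j/n)\}=\frac1{3n}$. Then $\Delta_j\{s_t\}=0$ reads $\{-\alpha\}+\{\beta\}=\{\beta-\alpha\}$. If $\alpha\notin\Z$, this implies $\{\beta\}<\{\alpha\}$. By symmetry, $\beta\notin\Z$ implies $\{\alpha\}<\{\beta\}$. So $\alpha$ or $\beta$ is an integer. After exchanging $x_1$ and $x_2$ if necessary, $s_t(x_1-x_0)$ is an integer for two values of $t$, and hence for all three. Thus
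$$x_1-x_0=x_3-x_2\equiv lh \bmod\Lambda\qquad\text{for some }0\le l<3 .$$

If $l=0$, then $e(x_1)=e(x_0)$. Otherwise, we have $e_{j,m}(x_1)=e_{j,m-l}(x_0)$ and $e_{j,m}(x_3)=e_{j,m-l}(x_2)$, with $m$ taken modulo $3$. By \eqref{E_par}, $b_j=e_{j,m}(x_2)-e_{j,m}(x_0)$ does not depend on $m$. Let $T$ be the triangle containing $x_0-j/n$. Comparing vertices, we see that the triangle containing $x_2-j/n$ is $T+(x_2-x_0-b_j)$. Hence $x_0-j/n+b_j$ is also inside $T$, so $|s_t(b_j)|<1$ for all $t$, that is, $b_j\in\intr P$. All $b_j$ are congruent to $x_2-x_0$ modulo $\Lambda$, so they are equal. They sum to zero by Property \ref{Pr_res}, which gives $e(x_2)=e(x_0)$. In either case, the two pairs in \eqref{E_par} coincide, and Property \ref{Pr_edge} completes the proof.
\end{IEEEproof}

\textbf{Comparison with the Gaussian Case in \cite{Li_2025}}: For $d=2$, the input in Theorem \ref{T_gauss} has $L^2$ optimal common remainders. For $\kappa=1$, the input in Theorem \ref{T_eis} has only $2L^2/3$. Nevertheless, the first needs $2L-2$ comparisons and the second needs at least $L^2/3-1$. In the Gaussian case, two optimal estimates can exchange their real parts and remain optimal, so the residual polytope is a product. For Eisenstein integers, minimizers of the first type admit no such exchange.

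\section{Conclusion}
For exact monotone search, the $2L$ searches of the complex-valued MLE CRT are optimal after sorting, and a linear count extends only to lattices with an orthogonal basis after whitening. For every other lattice, the worst-case count has order $L^\rho$ with $\rho\ge2$. The running time of unrestricted algorithms is not determined by these results.

\section*{Appendix}
\subsection*{A. Proof of Properties \ref{Pr_frame} to \ref{Pr_edge}}
\textbf{Property \ref{Pr_frame}}: Apply the divergence theorem on $P$ to the field $z\mapsto\ip{z}{x}x$, whose divergence is $|x|^2$. The facet $P_v$ has centroid $v/2$ and outer normal $v/|v|$. This gives the identity with $c_v=\mathrm{vol}_{d-1}(P_v)/(|v|\,\mathrm{vol}_d(P))$. If the Gram matrix is rational, the identity in lattice coordinates is a rational linear system for the $c_v$. Rational solutions are dense among its real solutions, so a positive one exists.

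\textbf{Property \ref{Pr_res}}: For a minimizer $x$ and any choice of nearest points $k_i$, we have $E(y)=\sum_iw_i|x-y_i-k_i|^2\ge Q_k(y)\ge E(y)$. Hence $x$ is the weighted mean of the $y_i+k_i$, and $e(x)=-J(y+k)\in\mathcal X(y)$. Changing a single $k_i$ would change this mean, so the nearest points are unique. Conversely, if $e=-J(y+k)\in\mathcal X(y)$, the weighted mean $x$ of the $y_i+k_i$ satisfies $F_y(x)\le\|e\|_w^2=E(y)$. Thus $x$ is a minimizer and $e=e(x)$. Finally, $e(x)$ depends only on $x$ modulo $\Lambda$, and determines it because $e_1(x)\equiv x-y_1\bmod\Lambda$.

\textbf{Property \ref{Pr_edge}}: For $f\in\mathcal X(y)$, the vector $f'=e+e'-f$ lies in $-Jy+J\Lambda^L$. Since $e$, $e'$, and $f$ have equal norms,
$$E(y)\le\|f'\|_w^2=E(y)+2\ip{e-f}{e+e'}_w,$$
with equality if and only if $f'\in\mathcal X(y)$. By the assumption, $\ip{\cdot}{e+e'}_w$ is therefore maximized on $\mathcal X(y)$ exactly at $e$ and $e'$.

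\subsection*{B. Proof of Proposition \ref{P_cross}}
As in \cite{Magazinov}, we compare parallel layers of the lattice. We use induction on the rank, the case of rank one being clear. Suppose that the relevant vectors of an indecomposable lattice $\Lambda$ of rank at least two lie in $H_1\cup H_2$. We may take $H_1,H_2$ to be hyperplanes spanned by lattice vectors. They are distinct, since the relevant vectors span the space. Let $\phi$ be a linear functional with kernel $H_1$, and let $p$ be the orthogonal projection onto $H_2$. Let $\Lambda'=\Lambda\cap H_2$, with Voronoi cell $P'\subset H_2$. Interiors are taken in $H_2$.

\textit{Step 1: If $z\in\Lambda$ and $p(z)/2\in\intr P'$, then $\phi(z)=0$.} We use induction on $|z|$, and assume $z\ne0$. The hypothesis says that $0$ is the unique point of $\Lambda'$ nearest to $z/2$, so $z\notin\Lambda'$. If $z$ is relevant, it follows that $z\in H_1$. Otherwise, some $a\in\Lambda\setminus\{0,z\}$ satisfies $|a-z/2|\le|z|/2$. By the same uniqueness, neither $a$ nor $z-a$ lies in $\Lambda'$. Replace $a$ by a point of $a+\Lambda'$ nearest to $z/2$. This preserves the inequality and the conditions $a,z-a\notin\Lambda'$, and it gives $q=p(a-z/2)\in P'$. Hence both
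$$\frac{p(a)}2=\frac12\Bigl(\frac{p(z)}2+q\Bigr)\qquad\text{and}\qquad\frac{p(z-a)}2=\frac12\Bigl(\frac{p(z)}2-q\Bigr)$$
lie in $\intr P'$. As $|a|^2+|z-a|^2\le|z|^2$, the nonzero vectors $a$ and $z-a$ are shorter than $z$. Thus $\phi(z)=\phi(a)+\phi(z-a)=0$.

\textit{Step 2: The offset between layers is a period.} Choose $u$ with $\Lambda=\Lambda'+\Z u$ and $b=p(u)\in P'$. Step 1 gives $\phi(u)=0$. Define $\Phi(x)=\phi(\lambda)$ for $x\in\intr(P'+\lambda)$, $\lambda\in\Lambda'$. If $x\in\intr(P'+\lambda)$ and $x+b\in\intr(P'+\mu)$, then $p(u+\lambda-\mu)/2\in\intr P'$. By Step 1, $\phi(\lambda)=\phi(\mu)$. Hence $\Phi(x+b)=\Phi(x)$ whenever both sides are defined.

\textit{Step 3: If $v$ is relevant for $\Lambda'$ and $\phi(v)\ne0$, then $\ip{b}{v}=0$.} The function $\Phi$ jumps across the facet $P'_v$, so it also jumps across $P'_v+b$. Thus $P'_v+b$ is covered by finitely many facets of the Voronoi tiling of $\Lambda'$. Those not parallel to it meet it in a nowhere dense subset, so the parallel ones, being closed, cover it. As relevant vectors are primitive, the parallel facets are translates of $P'_v$ by $\Lambda'$. Therefore $v/2+b\in P'_v+\lambda$ for some $\lambda\in\Lambda'$.

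Put $b_0=b-\lambda$. Then $\ip{b_0}{v}=0$ and $b_0\pm v/2\in P'$. Both $b_0$ and $b_0+\lambda$ lie in $P'$, so they have equal lengths. The linear inequality $2\ip{x}{\lambda}+|\lambda|^2\ge0$, valid on $P'$, is thus an equality at the midpoint $b_0$ of the points $b_0\pm v/2$. It is then an equality at both points, which gives $\ip{\lambda}{v}=0$. Hence $\ip{b}{v}=0$.

\textit{Step 4: The lattice splits.} Since $H_1\ne H_2$, $\phi$ is nonzero on some indecomposable summand $A$ of $\Lambda'$. Write $\Lambda'$ as the orthogonal sum of $A$ and $A'$. By the induction hypothesis for $A$, its relevant vectors outside $\ker\phi$ span the same space as $A$. By Step 3, $b$ is orthogonal to $A$, and hence so is $u$. Thus $\Lambda$ is the orthogonal sum of $A$ and $A'+\Z u$, which is a contradiction. \hfill$\blacksquare$

\end{document}
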